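# The Benefit of Inertia in Adam: Universal Dominance and a Square-Root Law for the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat and Bianchi computed the limiting covariance of Adam with decreasing stepsizes, found that inertia changes it by an indefinite matrix, and suggested that the benefit of inertia depends on the problem. We determine this benefit. For stepsizes of order $n^{-\kappa}$ with $\kappa<1$, the limiting excess loss of Adam at a nondegenerate local minimizer is always smaller than that of RMSProp in the convex order. The mean is unchanged, but the exact almost sure rate can improve by a factor of order $\sqrt\chi$, where $\chi$ is the condition number. For stepsizes of order $1/n$, both algorithms can miss the statistically efficient loss by a factor of order $\chi$. Mixing the current gradient with a long moving average reduces this factor to $\sqrt\chi$. We prove that this is optimal among all algorithms: on quadratic problems of arbitrary dimension, the minimax regret after $N\ge\sqrt\chi$ noisy gradients is of order $\sqrt\chi\log(1+N/\sqrt\chi)$. Finally, an integral test characterizes the noise levels that momentum methods can attain simultaneously across curvatures.

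## 1. Introduction

Let $F(x)=\mathbb E f(x,\xi)$ be a possibly non-convex function on $\mathbb R^d$, to be minimized from stochastic gradients. Adam [13] divides a moving average of these gradients by the square root of a moving average of their squares. Removing the first average, the *inertial term*, gives RMSProp.

Without noise, the value of inertia is classical. It replaces the condition number $\chi$ by $\sqrt\chi$ in the complexity, and no first-order method does better in high dimension [20]. The picture is less clear once noise dominates the error. Several works find that momentum then has no first-order effect [26, 27].

Barakat and Bianchi [2] studied a regime in which it does have one: the memory of the averages is proportional to the inverse of the stepsize. They proved a central limit theorem with an explicit covariance. The correction due to inertia is in general neither positive nor negative definite, which led them to regard its benefit as problem dependent [2, Section 5.3].

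This paper answers two questions in the noise-dominated regime. Does inertia help? What is the largest gain that any form of inertia can bring?

**Contributions**

- For stepsizes decreasing more slowly than $1/n$, we show that inertia never hurts. Every convex function of the limiting excess loss has an expectation for Adam at most equal to that for RMSProp, and the comparison is monotone in the amount of inertia. The variance decreases strictly unless noise and curvature commute.
- We compute the exact almost sure rate of Adam, and the order of the largest improvement over RMSProp.
- We extend the comparison to mixtures of moving averages, which also reduce the mean.
- For stepsizes of order $1/n$, we show that a mixture of two terms lowers the worst-case statistical inefficiency from order $\chi$ to order $\sqrt\chi$.
- We prove a matching lower bound for all algorithms, including adaptive and randomized ones. It is an analogue of the Nemirovski–Yudin bound for the noise term. Stochastic gradient descent (SGD) stays at order $\chi$ for every deterministic stepsize schedule.
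- We characterize, up to universal constants, the attainable profiles of inefficiency as a function of the curvature.

Section 2 describes the algorithms and their limit theorems. The main results are in Sections 3 and 4, and Section 5 discusses earlier work. Sections 6 to 8 contain the proofs.

**Notations.** Squares, square roots and quotients of vectors are taken coordinatewise. For matrices, $\circ$ is the entrywise product, $\preceq$ the semidefinite order and $\|\cdot\|$ the operator norm. A correlation matrix is a positive semidefinite matrix with unit diagonal. A vector $u$ is majorized by $u'$ if it is a convex combination of permutations of $u'$.

## 2. Adam with Several Averages

### 2.1. Algorithm and Assumptions

Fix an integer $r\ge0$, distinct rates $a_1,\dots,a_r>0$, and weights $w_0\ge0$, $w_1,\dots,w_r>0$ with sum one.

**Algorithm 1.** Start from $x_0\in\mathbb R^d$, $m_{j,0}=0$ and $v_0=0$. For $n\ge1$, set $g_n=\nabla f(x_{n-1},\xi_n)$ and
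$$
\begin{aligned}
m_{j,n}&=\alpha_{j,n}m_{j,n-1}+(1-\alpha_{j,n})g_n, & \hat m_{j,n}&=m_{j,n}\big/\big(1-\textstyle\prod_{k\le n}\alpha_{j,k}\big),\\
v_n&=\beta_nv_{n-1}+(1-\beta_n)g_n^2, & \hat v_n&=v_n\big/\big(1-\textstyle\prod_{k\le n}\beta_k\big),\\
x_n&=x_{n-1}-\gamma_n\,\frac{w_0g_n+\sum_{j=1}^rw_j\hat m_{j,n}}{\varepsilon+\sqrt{\hat v_n}}.
\end{aligned}
$$

The case $r=0$ is RMSProp. The case $r=1$, $w_0=0$ is the decreasing stepsize Adam of [2], and we then write $a=a_1$. A smaller $a$ means more inertia. Other choices give versions of QHAdam [16] and AdEMAMix [21].

**Assumption 2.1.** The $\xi_n$ are iid copies of $\xi$. With $S(x)=\mathbb E\,\nabla f(x,\xi)^2$, the point $x^*$ satisfies the following.

i) $F$ is $C^2$ near $x^*$, $\nabla F(x^*)=0$, $\nabla^2F(x^*)$ is positive definite, and $S(x^*)>0$.

ii) There are a constant $K_0$ and a neighborhood of $x^*$ on which $\nabla f(\cdot,\xi)$ is almost surely bounded by $K_0$ and $K_0$-Lipschitz.

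**Assumption 2.2.** We have $\varepsilon>0$ and $\gamma_n=\gamma_0(n+1)^{-\kappa}$ with $\gamma_0>0$, $\kappa\in(0,1]$. The deterministic coefficients $\alpha_{j,n},\beta_n\in[0,1)$ satisfy $(1-\alpha_{j,n})/\gamma_n\to a_j$ and $(1-\beta_n)/\gamma_n\to b>0$.

### 2.2. Asymptotic Regime

Let $D=\operatorname{diag}(\varepsilon+\sqrt{S(x^*)})^{-1}$. Write $D^{1/2}\nabla^2F(x^*)D^{1/2}=U\Lambda U^T$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The noise covariance in this basis is
$$C=U^TD^{1/2}\operatorname{Cov}(\nabla f(x^*,\xi))D^{1/2}U.$$
The memory of the algorithm is encoded by the rational functions
$$
W(s)=w_0+\sum_{j=1}^r\frac{w_ja_j}{s+a_j},\qquad Z(s)=\frac s{W(s)},\qquad \Psi_\lambda(s)=\frac1{Z(s)+\lambda}.
$$
Put $\zeta=0$ if $\kappa<1$, and $\zeta=1/(2\gamma_0)$ if $\kappa=1$. We call $\lambda>0$ *stable* if $\Psi_\lambda$ has no pole in $\{\operatorname{Re}s\ge-\zeta\}$. When $\kappa<1$, every $\lambda>0$ is stable, because $\operatorname{Re}W(s)>0$ for $\operatorname{Re}s\ge0$. For stable values, define
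$$
G(\lambda,\lambda')=\frac1{2\pi}\int_{\mathbb R}\Psi_\lambda(i\omega-\zeta)\overline{\Psi_{\lambda'}(i\omega-\zeta)}\,d\omega,
\qquad R_{kl}=\sqrt{\lambda_k\lambda_l}\,G(\lambda_k,\lambda_l)\,C_{kl}. \tag{2.1}
$$

**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $\lambda_1,\dots,\lambda_d$ be stable. Suppose that $\Gamma=\{x_n\to x^*,\ v_n\to S(x^*)\}$ has positive probability. Given $\Gamma$, the ratio $(F(x_n)-F(x^*))/\gamma_n$ converges in distribution to*
$$\mathcal E=\tfrac12\|X\|^2,\qquad X\sim N(0,R).$$
*If $\kappa<1$, then almost surely on $\Gamma$,*
$$
\limsup_{n\to\infty}\frac{F(x_n)-F(x^*)}{\gamma_n\log n}=(1-\kappa)\|R\|. \tag{2.2}
$$

## 3. Inertia Never Hurts

In this section $\kappa<1$, and the algorithms are compared at the same point $x^*$, with the same $\varepsilon$ and the same stepsizes. We write $R_a,\mathcal E_a$ for Adam and $R_\infty,\mathcal E_\infty$ for RMSProp. In these cases, (2.1) is the formula of [2, Section 5.3]:
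$$
(R_a)_{kl}=\frac{\sqrt{\lambda_k\lambda_l}\;C_{kl}}{\lambda_k+\lambda_l+(\lambda_k-\lambda_l)^2/(2a)},\qquad 0<a\le\infty. \tag{3.1}
$$

**Theorem 3.1 (Adam dominates RMSProp).** *Let $0<a<a'\le\infty$.*

*i) The spectrum of $R_a$ is majorized by that of $R_{a'}$. In particular $\|R_a\|\le\|R_{a'}\|$, and*
$$\mathbb E\varphi(\mathcal E_a)\le\mathbb E\varphi(\mathcal E_{a'})\quad\text{for every convex }\varphi:\mathbb R\to\mathbb R.$$

*ii) Both means equal $\operatorname{tr}C/4$. If $C\Lambda=\Lambda C$, the two laws coincide. Otherwise $\operatorname{Var}\mathcal E_a<\operatorname{Var}\mathcal E_{a'}$.*

*iii) One has $\|R_\infty\|/\|R_a\|\le2+18\sqrt{\lambda_{\max}/a}$. There are problems with $a=4\lambda_{\min}$ and arbitrarily large $\chi=\lambda_{\max}/\lambda_{\min}$ for which this ratio is at least $\sqrt\chi/28$.*

**Why the covariance correction is indefinite.** The matrix $R_a-R_\infty$ has zero diagonal, so it is indefinite whenever it is nonzero. This explains the observation in [2]. Inertia keeps the variance of each eigenmode and weakens the correlations between modes, so that their large fluctuations coincide less often.

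**Size of the gain.** For $a=4\lambda_{\min}$, the linearized mean dynamics of $(x,m)$ has decay exponent $2\lambda_{\min}$, against $\lambda_{\min}$ for RMSProp. The gain of order $\sqrt\chi$ in (2.2) therefore does not come from slowing the algorithm down.

Adam's gain concerns the fluctuations of the loss. Mixtures also improve its mean.

**Theorem 3.2 (Mixtures).** *For every instance of Algorithm 1, $\|R\|\le\|R_\infty\|$, and $\mathbb E\varphi(\mathcal E)\le\mathbb E\varphi(\mathcal E_\infty)$ for every nondecreasing convex $\varphi$. If at least two of the weights $w_0,\dots,w_r$ are nonzero, then $\mathbb E\mathcal E<\mathbb E\mathcal E_\infty$.*

## 4. The Square-Root Law

We now let each algorithm use its best tuning, given bounds $0<\mu<L$ on the curvatures. Set $\chi=L/\mu$.

### 4.1. Stepsizes of Order $1/n$

Let $\kappa=1$. A tuning $(\gamma_0,W)$ is *admissible* if every $\lambda\in[\mu,L]$ is stable. If the $\lambda_k$ lie in $[\mu,L]$, Proposition 2.3 shows that the limit law of $n(F(x_n)-F(x^*))$ has mean
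$$
\frac12\sum_k\mathcal I(\lambda_k)\frac{C_{kk}}{\lambda_k},\qquad\text{where }\ \mathcal I(\lambda)=\gamma_0\lambda^2G(\lambda,\lambda).
$$
Replacing $\mathcal I$ by $1$ gives $\frac12\operatorname{tr}\big(\nabla^2F(x^*)^{-1}\operatorname{Cov}\nabla f(x^*,\xi)\big)$, the efficient value of [23]. Thus $\mathcal I(\lambda)$ is the *inefficiency* at curvature $\lambda$. For a nondecreasing function $J:[\mu,L]\to(0,\infty)$, define
$$
\mathcal N(J)=\frac1{J(\mu)}+\int_\mu^L\frac{d\lambda}{\sqrt{\mu\lambda}\,J(\lambda)}.
$$

**Theorem 4.1 (Acceleration of the noise term).**

*i) Every admissible tuning of Adam or RMSProp satisfies $\mathcal I(\lambda)\ge\lambda/(4\mu)$ on $[\mu,L]$. In particular $\mathcal I(L)\ge\chi/4$.*

*ii) The tuning $\gamma_0=1/\mu$, $r=1$, $a_1=\mu$, $w_0=\chi^{-1/2}$ is admissible, and $\mathcal I\le\frac76\sqrt\chi$ on $[\mu,L]$.*

*iii) For every nondecreasing $J$, some admissible tuning satisfies $\mathcal I\le134\,\mathcal N(J)\,J$ on $[\mu,L]$.*

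### 4.2. Arbitrary Schedules and Memories

A *linear method* is any recursion
$$x_n=x_0-\sum_{k=1}^nh_{n,k}\,g_k$$
with deterministic real coefficients, where $g_k$ is evaluated at $x_{k-1}$. This covers arbitrary schedules of stepsize, momentum and batch size, as well as scheduled restarts.

Apply it to $F(x)=\frac\lambda2(x-x^*)^2$ on $\mathbb R$, with $g_k=F'(x_{k-1})+\eta_k$. Then
$$
x_n-x^*=P_n(\lambda)(x_0-x^*)-\sum_{k=1}^nQ_{n,k}(\lambda)\eta_k, \tag{4.1}
$$
where $P_n,Q_{n,k}$ are real polynomials of degree at most $n$, and $P_n(0)=1$. Define
$$
T_n(\lambda)=\lambda^2\sum_{k=1}^nQ_{n,k}(\lambda)^2,\qquad V_N=\sum_{n=1}^NT_n,\qquad B_N(z)=\sum_{n=0}^N|P_n(z)|^2\quad(z\in\mathbb C).
$$
For iid centered noise of variance $\sigma^2$, we have $\mathbb EF(x_n)=P_n(\lambda)^2F(x_0)+T_n(\lambda)\sigma^2/(2\lambda)$. So $nT_n$ plays the role of $\mathcal I$.

**Theorem 4.2 (Integral constraint).** *Consider any linear method and any $N$ such that*
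$$\ell_N:=\log\frac{N+1}{2\max_{[\mu,L]}B_N}>0.$$
*Then*
$$
V_N(\lambda)\ge\frac{\ell_N}8\sqrt{\frac\lambda\mu}\quad\text{for all }\lambda\in[\mu,L],
\qquad\text{and}\qquad
\int_\mu^L\frac{d\lambda}{\sqrt{\mu\lambda}\,V_N(\lambda)}\le\frac{640}{\ell_N}.
$$
*In particular, if $\max_{[\mu,L]}P_n^2=O(1/n)$ and $\limsup_n nT_n\le J$ on $[\mu,L]$, then $\mathcal N(J)\le648$.*

**Attainable profiles.** By Theorems 4.1 iii) and 4.2, a profile $J$ can be attained up to a constant exactly when $\mathcal N(J)$ is bounded. Positive mixtures of moving averages suffice to attain it. For example, $\sqrt{\lambda/\mu}\,\log^2(e\lambda/\mu)$ is attainable with a constant independent of $\chi$, whereas $\sqrt{\lambda/\mu}$ costs an extra factor of exact order $1+\log\chi$.

### 4.3. Arbitrary Algorithms

Let $\mathcal Q$ be the class of problems, in any dimension, of the form
$$
F(x)=\tfrac12(x-x^*)^TH(x-x^*),\qquad g_n=\nabla F(x_{n-1})+\eta_n,\qquad \eta_n\ \text{iid }N(0,\Sigma),
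$$
where $H$ is symmetric with spectrum in $[\mu,L]$, $F(0)\le1$ and $\frac12\operatorname{tr}(H^{-1}\Sigma)\le1$.

An *algorithm* starts at $x_0=0$ and chooses $x_n$ as any measurable function of $g_1,\dots,g_n$ and of an independent random seed. It may depend on $\mu$, $L$, $N$ and the dimension. Its *regret* is $\sup_{\mathcal Q}\sum_{n=0}^N\mathbb EF(x_n)$. Let $\mathfrak R_N$ be the infimum of the regret over all algorithms.

**Theorem 4.3 (Minimax regret).**

*i) For all $N\ge\sqrt\chi$,*
$$
\frac18\le\frac{\mathfrak R_N}{\sqrt\chi\,\log(1+N/\sqrt\chi)}\le22.
$$
*The lower bound holds even if $\Sigma$ is required to be proportional to $H$.*

*ii) The upper bound is attained by the recursion*
$$
x_n=x_{n-1}-\gamma_n\big(wg_n+(1-w)m_{n-1}\big),\qquad m_n=m_{n-1}+\mu\gamma_n(g_n-m_{n-1}), \tag{4.2}
$$
*with $m_0=0$, $w=1/(2\sqrt\chi)$ and $\gamma_n=1/(\mu(n+4\sqrt\chi))$. For every $n\ge0$, it satisfies*
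$$
\mathbb EF(x_n)\le\frac{10\sqrt\chi}{n+4\sqrt\chi}\Big(F(x_0)+\tfrac12\operatorname{tr}(H^{-1}\Sigma)\Big).
$$

*iii) SGD with any deterministic real stepsizes has regret at least $\frac\chi{16}\log(1+4N/\chi)$.*

The following remarks describe the scope of this result.

- A guarantee $\mathbb EF(x_n)\le K/n$, valid on $\mathcal Q$ for all $n\ge1$, forces $K\ge\sqrt\chi/8$. For SGD it forces $K\ge\chi/16$. Recursion (4.2) achieves $K=20\sqrt\chi$.
- The loss is measured at the points where gradients are evaluated, as for the iterates of Adam. Polyak–Ruppert averaging [23] is efficient because it outputs a separate sequence.
- As in the deterministic theory, the bound for arbitrary algorithms uses a dimension that is large compared with $N$. Theorem 4.2 holds in dimension one.

## 5. Related Works

For Adam, the central limit theorem in Proposition 2.3 and formula (3.1) are due to Barakat and Bianchi [2], under moment assumptions on the noise. They were extended in [3], and the stochastic heavy ball was analyzed in [7]. Proposition 2.3 follows the classical theory of stochastic approximation [18, 22]. We include a proof because our algorithms are more general and the driving noise is degenerate. The majorization property of entrywise products that we use is due to Bapat and Sunder [1].

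The equivalence between SGD with and without momentum [26, 27] concerns memories that are short compared with $1/\gamma_n$. This corresponds to $a=\infty$ in (3.1). Accelerated stochastic methods such as [12] speed up the forgetting of the initial condition and control the noise by averaging. Recent studies of the benefit of momentum address Polyak–Ruppert averaging [24], sparse updates [6] and compute efficiency [19].

Mixing the current gradient with a moving average is the quasi-hyperbolic momentum of Ma and Yarats [16], so (4.2) is a tuning of a known method. Its stationary covariance was studied by Gitman et al. [11]. Tradeoffs between rate and noise amplification for two-step methods with constant parameters appear in [17, 25]. Theorem 4.2 places no restriction on the memory or on the time dependence.

The cumulative criterion of Section 4.3 was studied in stochastic approximation by Lai and Robbins [15]. The closest lower bound is that of Ge, Kakade, Kidambi and Netrapalli [10]. For streaming least squares, they show that the iterates of SGD are infinitely often suboptimal by a factor of order $\chi/\log\chi$, whatever the schedule. Theorem 4.3 iii) is a variant for additive noise. Kornowski and Shamir [14] prove an anytime lower bound for gradient descent on Lipschitz convex functions. To our knowledge, the convex ordering of Section 3, the $\sqrt\chi$ lower bound for all algorithms and the integral test are new.

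Our lower bounds borrow three ideas. Lemma 8.1 is a form of Carleman's resolvent inequality [5, Chapter XI]. The integral constraint uses Carleman's differential inequality for subharmonic functions [9]. The passage to arbitrary algorithms uses rotation invariance, in the spirit of [20] and of the block Krylov reduction in [4].

## 6. Proofs of Section 2

We prove Proposition 2.3 in three steps. The letter $K$ denotes deterministic constants that do not depend on the parameters $\delta$ and $\tau$ below.

**Step 1: linearization.** Let $\theta_n$ collect the vectors $y_n=U^TD^{-1/2}(x_n-x^*)$ and $p_{j,n}=U^TD^{1/2}m_{j,n}$. The vectors $\eta_n=U^TD^{1/2}\nabla f(x^*,\xi_n)$ are iid, bounded and centered, with covariance $C$. Define matrices $A,\mathsf B$ so that $\dot\theta=A\theta+\mathsf B\eta$ reads
$$
\dot y=-w_0(\Lambda y+\eta)-\sum_jw_jp_j,\qquad \dot p_j=a_j(\Lambda y+\eta-p_j).
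$$
This system splits into $d$ modes. Mode $k$ has characteristic polynomial $(s+\lambda_kW(s))\prod_j(s+a_j)$, whose roots are the poles of $\Psi_{\lambda_k}$. Its transfer function from $\eta$ to $y$ is $-\Psi_{\lambda_k}$. In particular, all eigenvalues of $A$ have real part less than $-\zeta$.

Let $D_n=\operatorname{diag}(\varepsilon+\sqrt{\hat v_n})^{-1}$. On $\Gamma$ the gradients are bounded, so $D_n\to D$, $D_n-D_{n-1}=O(\gamma_n)$ and $m_{j,n}-m_{j,n-1}=O(\gamma_n)$. The debiasing factors tend to one. Near $x^*$, the vector $g_n-\nabla F(x_{n-1})-\nabla f(x^*,\xi_n)$ is a martingale increment of norm at most $2K_0\|x_{n-1}-x^*\|$. Hence
$$
\theta_n=\theta_{n-1}+\gamma_n(A\theta_{n-1}+\mathsf B\eta_n+e_n+e'_n).
$$
Here $e_n$ is a martingale increment with $\|e_n\|\le\delta_{n-1}$, for an adapted sequence $\delta_n$ that tends to zero on $\Gamma$. On $\Gamma$ we also have $\|e'_n\|=o(\|\theta_{n-1}\|)+O(\gamma_n)$.

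**Step 2: reduction to independent sums.** Choose $\ell>\zeta$ and a Euclidean norm such that $\|\mathrm{Id}+\gamma A\|\le1-\ell\gamma$ for small $\gamma$. Put $\Pi_{n,k}=\prod_{j=k+1}^n(\mathrm{Id}+\gamma_jA)$. Since $\sqrt{\gamma_{n-1}/\gamma_n}=1+\zeta\gamma_n+o(\gamma_n)$,
$$
\sum_{k\le n}\gamma_k^2\|\Pi_{n,k}\|^2=O(\gamma_n),\qquad \max_{k\le n}\gamma_k\|\Pi_{n,k}\|=o(\sqrt{\gamma_n}). \tag{6.1}
$$
If $\kappa<1$, the maximum is $O(\gamma_n)$. For $0<\delta<(\ell-\zeta)/2$, set
$$
Y_n=\sum_{k\le n}\gamma_k\Pi_{n,k}\mathsf B\eta_k,\qquad Y_n^\delta=\sum_{k\le n}\gamma_k\Pi_{n,k}e_k\mathbf 1_{\delta_{k-1}\le\delta},\qquad b_n=\sqrt{\gamma_n\log n}.
$$
Say that a sequence $X_n$ has *size* $c$ if $\limsup\mathbb E\|X_n\|/\sqrt{\gamma_n}\le c$ and $\limsup\|X_n\|/b_n\le c$ almost surely. By (6.1), Azuma's inequality and the Borel–Cantelli lemma, $Y_n$ has size $K$ and $Y_n^\delta$ has size $K\delta$.

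On $\Gamma$, the difference $\Delta_n=\theta_n-Y_n-Y_n^\delta$ eventually satisfies
$$
\|\Delta_n\|\le\big(1-(\ell-\delta)\gamma_n\big)\|\Delta_{n-1}\|+\delta\gamma_n\big(\|Y_{n-1}\|+\|Y^\delta_{n-1}\|+\sqrt{\gamma_n}\big).
$$
Let $\bar\Delta_n$ solve the corresponding equality, starting from zero at a large deterministic index. Dividing that recursion by $\sqrt{\gamma_n}$ or by $b_n$ shows that $\bar\Delta_n$ has size $K\delta$. It also shows that $\|\Delta_n\|\le\bar\Delta_n+o(\sqrt{\gamma_n})$ on $\Gamma$. Since $\delta$ is arbitrary, $(\theta_n-Y_n)\mathbf 1_\Gamma$ is $o(\sqrt{\gamma_n})$ in probability and $o(b_n)$ almost surely.

**Step 3: limit theorems.** The bounded matrices $\Sigma_n=\operatorname{Cov}(Y_n)/\gamma_n$ satisfy
$$
\Sigma_n=\Sigma_{n-1}+\gamma_n\big(A_\zeta\Sigma_{n-1}+\Sigma_{n-1}A_\zeta^T+\mathsf BC\mathsf B^T+o(1)\big),\qquad A_\zeta=A+\zeta\,\mathrm{Id}.
$$
They therefore converge to $\bar\Sigma=\int_0^\infty e^{tA_\zeta}\mathsf BC\mathsf B^Te^{tA_\zeta^T}dt$. By Plancherel's theorem, the $y$-block of $\bar\Sigma$ has entries $G(\lambda_k,\lambda_l)C_{kl}$.

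By (6.1) and Lindeberg's theorem, $Y_n/\sqrt{\gamma_n}$ converges in law to $N(0,\bar\Sigma)$. Any fixed number of summands is negligible. The convergence thus holds given any non-null event depending on finitely many $\xi_k$, and by approximation it holds given $\Gamma$. The first claim follows, because on $\Gamma$
$$
F(x_n)-F(x^*)=\big(\tfrac12+o(1)\big)\|\Lambda^{1/2}y_n\|^2. \tag{6.2}
$$

Now let $\kappa<1$. Fix a vector $c$, and put $\sigma^2=c^T\bar\Sigma c$. For $\tau>0$, let $n_i$ be the first index at which $\sum_{k\le n}\gamma_k\ge i\tau$, so that $n_i\asymp i^{1/(1-\kappa)}$. We use Kolmogorov's exponential bounds in the following form. A sum of independent centered terms, uniformly $O(\gamma_n)$, with variance $(s^2+o(1))\gamma_n$, exceeds $xb_n$ with probability $n^{-x^2/(2s^2)+o(1)}$ for each $x>0$. If $s=0$, this probability decays faster than any power.

The Borel–Cantelli lemma gives $\limsup_ic^TY_{n_i}/b_{n_i}\le\sigma\sqrt{2(1-\kappa)}$. For $n_i\le n\le n_{i+1}$, the recursion for $Y_n$ and Azuma's inequality give $\|Y_n-Y_{n_i}\|\le K(\tau+\sqrt\tau)b_n$ eventually. Letting $\tau\to0$ extends the upper bound to the whole sequence.

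For the lower bound, the variables $c^T(Y_{n_i}-\Pi_{n_i,n_{i-1}}Y_{n_{i-1}})$ are independent. Their variances are eventually at least $(\sigma^2-Ke^{-2\ell\tau})\gamma_{n_i}$, and the subtracted term is eventually at most $Ke^{-\ell\tau}b_{n_i}$ in norm. Apply the second Borel–Cantelli lemma and let $\tau\to\infty$. We obtain
$$\limsup_n c^TY_n/b_n=\sqrt{2(1-\kappa)\,c^T\bar\Sigma c}\quad\text{almost surely.}$$
As $Y_n/b_n$ is bounded, a countable dense set of vectors $c$ and (6.2) give (2.2). ∎

## 7. Proofs of Section 3

### 7.1. Preliminaries

**Lemma 7.1.** *Let $M$ be a correlation matrix and $R\succeq0$. The spectrum of $M\circ R$ is majorized by that of $R$. Consequently, for $X'\sim N(0,M\circ R)$, $X\sim N(0,R)$ and convex $\varphi$, we have $\mathbb E\varphi(\|X'\|^2/2)\le\mathbb E\varphi(\|X\|^2/2)$.*

*Proof.* We recall the argument for the first claim [1]. The map $R\mapsto M\circ R$ preserves positivity, the trace and the identity. Let $(u_j)$ and $(u'_i)$ be orthonormal eigenbases of $R$ and $M\circ R$. The matrix with entries $u_i'^T(M\circ u_ju_j^T)u'_i$ is doubly stochastic, and it maps the spectrum of $R$ to that of $M\circ R$. Birkhoff's theorem gives the majorization.

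For the second claim, the function $t\mapsto\mathbb E\varphi(\frac12\sum_it_iN_i^2)$, with $N_i$ iid standard normal, is convex and symmetric. ∎

Let $\Psi$ be a real rational function that vanishes at infinity and has no pole in $\{\operatorname{Re}s\ge0\}$. Then
$$
\frac1\pi\int_{\mathbb R}\operatorname{Re}\Psi(i\omega)\,d\omega=\lim_{s\to\infty}s\Psi(s),\qquad
-\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}\Psi(i\omega)}\omega\,d\omega=\Psi(0). \tag{7.1}
$$
The first identity follows by closing the contour on the right. The second is the first applied to $(\Psi(0)-\Psi(s))/s$.

**Lemma 7.2.** *Let $\zeta=0$. The kernel $M(\lambda,\lambda')=(\lambda+\lambda')G(\lambda,\lambda')$ is positive semidefinite, and $M(\lambda,\lambda)\le1$. This inequality is strict if at least two weights are nonzero.*

*Proof.* On the imaginary axis,
$$
(\lambda+\lambda')\Psi_\lambda\overline{\Psi_{\lambda'}}=\Psi_\lambda+\overline{\Psi_{\lambda'}}-2(\operatorname{Re}Z)\Psi_\lambda\overline{\Psi_{\lambda'}}.
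$$
Imaginary parts are odd in $\omega$, and $s\Psi_\lambda(s)\to w_0$ at infinity. By (7.1),
$$
M(\lambda,\lambda')=w_0+\frac1\pi\int_{\mathbb R}\big(-\operatorname{Re}Z(i\omega)\big)\Psi_\lambda(i\omega)\overline{\Psi_{\lambda'}(i\omega)}\,d\omega.
$$
This kernel is positive semidefinite, because
$$-\operatorname{Re}Z(i\omega)=\frac{\omega^2}{|W(i\omega)|^2}\sum_{j=1}^r\frac{w_ja_j}{a_j^2+\omega^2}\ge0.$$

For the diagonal, the definition and the second identity in (7.1) give
$$
M(\lambda,\lambda)=\frac\lambda\pi\int_{\mathbb R}|\Psi_\lambda(i\omega)|^2d\omega,\qquad
1=\frac\lambda\pi\int_{\mathbb R}\operatorname{Re}\frac1{W(i\omega)}\,|\Psi_\lambda(i\omega)|^2d\omega.
$$
For $\omega\ne0$, the numbers $1$ and $a_j/(a_j+i\omega)$ are distinct points of the circle $|z-\frac12|=\frac12$. Their convex combination $W(i\omega)$ is nonzero and lies in the closed disc, which means that $\operatorname{Re}(1/W(i\omega))\ge1$. If two weights are nonzero, it lies in the open disc and the inequality is strict. ∎

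### 7.2. Proof of Theorem 3.1

Put $\psi(\lambda,\lambda')=(\lambda-\lambda')^2/(\lambda+\lambda')$. By (3.1), the kernel of Lemma 7.2 for Adam is $M_a=(1+\psi/(2a))^{-1}$. We identify a kernel with its matrix at the points $\lambda_k$. Then
$$
R_a=\frac{1+\psi/(2a')}{1+\psi/(2a)}\circ R_{a'}=\Big(\frac a{a'}+\Big(1-\frac a{a'}\Big)M_a\Big)\circ R_{a'}.
$$
The multiplier is a correlation matrix, so Lemma 7.1 proves i).

We have $\mathbb E\mathcal E_a=\frac12\operatorname{tr}R_a$ and $\operatorname{Var}\mathcal E_a=\frac12\sum_{k,l}(R_a)_{kl}^2$. The multiplier equals one where $\lambda_k=\lambda_l$, and lies in $(0,1)$ elsewhere. This proves ii).

For iii), split the indices according to whether $\lambda_k$ lies in $(0,a]$ (block $0$) or in $(4^{j-1}a,4^ja]$ (block $j\ge1$). Denote diagonal blocks by a superscript. Since $R_\infty\succeq0$, we have $\|R_\infty\|\le\sum_j\|R_\infty^{(j)}\|$.

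The kernel $1/(\lambda+\lambda')$ is positive semidefinite, and $\psi=\lambda+\lambda'-4\lambda\lambda'/(\lambda+\lambda')$. Therefore $R_\infty\preceq R_a+(\Lambda R_a+R_a\Lambda)/(2a)$, which gives $\|R_\infty^{(0)}\|\le2\|R_a\|$.

Let $j\ge1$. Lemma 7.1, applied to the kernel $2\sqrt{\lambda\lambda'}/(\lambda+\lambda')$, gives $\|R_\infty^{(j)}\|\le\frac12\|C^{(j)}\|$. Next, $G$ is the Gram kernel in $L^2(0,\infty)$ of the inverse Laplace transforms of the $\Psi_\lambda$. Projecting them on the unit vector $x\mapsto\sqrt{2t}\,e^{-tx}$ shows that
$$G(\lambda,\lambda')-2t\,\Psi_\lambda(t)\Psi_{\lambda'}(t)$$
is positive semidefinite for each $t>0$. Take $t=2^{j-1}a$. On block $j$ we have $Z(t)=t+t^2/a\le2\lambda$, so $2t\lambda\Psi_\lambda(t)^2\ge2^{-j}/9$. Hence $\|R_a\|\ge2^{-j}\|C^{(j)}\|/9$, and $\|R_\infty^{(j)}\|\le\frac92\,2^j\|R_a\|$. Summing over the $j$ with $4^{j-1}a<\lambda_{\max}$ proves the upper bound.

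For the example, fix an integer $p\ge1$. Take $\lambda_0=a/4$ and $\lambda_k=a(p+k)^2$ for $1\le k\le p$, so that $\chi=16p^2$. Let
$$f(x,\xi)=\tfrac{1+\varepsilon}2\,x^T\Lambda x+\xi^Tx,\qquad \xi=(\sigma',\sigma,\dots,\sigma),$$
where $\sigma,\sigma'$ are independent uniform signs. Then $D=\mathrm{Id}/(1+\varepsilon)$, and we drop the common factor $1/(1+\varepsilon)$ from $C$.

For $k,l\ge1$ we have $(R_\infty)_{kl}\ge2/5$, so $\|R_\infty\|\ge2p/5$. Also $\psi(\lambda_k,\lambda_l)\ge a(k-l)^2$. The entries of $R_a$ are nonnegative, and every row sum is at most
$$\frac12\sum_{j\in\mathbb Z}\frac1{1+j^2/2}\le\frac{1+\pi\sqrt2}2<2.8.$$
The ratio is thus at least $p/7=\sqrt\chi/28$. ∎

### 7.3. Proof of Theorem 3.2

We have $R=M\circ R_\infty$. By Lemma 7.2, the matrix $M'=M+\operatorname{diag}(1-M_{kk})$ is a correlation matrix, and $R\preceq M'\circ R_\infty$. The ordered eigenvalues of $R$ are thus at most those of $M'\circ R_\infty$, to which Lemma 7.1 applies. Finally, $\mathbb E\mathcal E=\frac14\sum_kM_{kk}C_{kk}$, and $\operatorname{tr}C>0$ because $S(x^*)>0$. This gives the strict inequality. ∎

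## 8. Proofs of Section 4

All statements are invariant under a change of scale, so we take $\mu=1$ and $L=\chi$.

### 8.1. Proof of Theorem 4.1

We use the standard integral, valid for $c_0,c_1>0$,
$$
\frac1{2\pi}\int_{\mathbb R}\Big|\frac{b_1i\omega+b_0}{(i\omega)^2+c_1i\omega+c_0}\Big|^2d\omega=\frac{b_1^2+b_0^2/c_0}{2c_1}. \tag{8.1}
$$

i) For Adam, $\Psi_\lambda(s)=a/(s^2+as+a\lambda)$. Put $\zeta'=\zeta(1-\zeta/a)$. Admissibility means that $a>2\zeta$ and $\zeta'<1$. By (8.1),
$$
\mathcal I(\lambda)=\frac{\lambda^2}{4\zeta(1-2\zeta/a)(\lambda-\zeta')}\ge\frac\lambda{4\zeta'}\ge\frac\lambda4.
$$
The same formula holds for RMSProp with $a=\infty$.

ii) Write $w=w_0$ and $b_0=1-w/2\in[\frac12,1]$. Here $\zeta=\frac12$ and
$$\Psi_\lambda(s-\tfrac12)=\frac{ws+b_0}{s^2+\lambda ws+\lambda b_0-1/4}.$$
Every $\lambda\ge1$ is therefore stable. For $\lambda\in[1,\chi]$, (8.1) gives
$$
\mathcal I(\lambda)=\frac{\lambda w}2+\frac1{2w}\,\frac{b_0^2}{b_0-1/(4\lambda)}\le\frac{\chi w}2+\frac2{3w}=\frac76\sqrt\chi.
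$$

iii) Let $j$ range over the integers $j\ge0$ with $4^j\le\chi$, and set $\nu=\sum_j2^j/J(4^j)$. Since $J$ is nondecreasing and $\int_{4^{j-1}}^{4^j}\lambda^{-1/2}d\lambda=2^j$, we have $\nu\le\mathcal N(J)$. Take $\gamma_0=1$ and
$$
\frac1{W(s)}=1+\sum_j\frac{c_js}{s+\omega_j},\qquad \omega_j=2^{j+2},\qquad c_j=\frac{4^j}{\nu J(4^j)}.
$$
Note that $\sum_jc_j/\omega_j=\frac14$. On the real line, $1/W$ has positive derivative between its poles, and it equals $1$ at zero. Its zeros are therefore negative and simple, and the residues of $W$ are positive. Since also $W(\infty)>0$, the function $W$ has the form required in Section 2.

For $\operatorname{Re}s\ge-\frac12$, we have $\operatorname{Im}Z(s)=\Theta(s)\operatorname{Im}s$, where
$$
\Theta(s)=1+\sum_jc_j\Big(1-\frac{\omega_j^2}{|s+\omega_j|^2}\Big).
$$
Each bracket is at least $-2/\omega_j$, so $\Theta\ge\frac12$. For real $s\ge-\frac12$ we have $Z(s)\ge s$. Hence every $\lambda\ge1$ is stable. Applying (7.1) on the line $s=i\omega-\frac12$ gives
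$$
\frac{\lambda^2}{2\pi}\int_{\mathbb R}\Theta(s)|\Psi_\lambda(s)|^2d\omega=\frac{\lambda^2}2\Psi_\lambda(-\tfrac12)\le\lambda. \tag{8.2}
$$
If $\lambda<64$, this yields $\mathcal I(\lambda)\le2\lambda\le128\,\nu J(\lambda)$, since $\nu J(\lambda)\ge1$.

Otherwise $4^j\le\lambda<4^{j+1}$ for some $j\ge3$, and we split the integral defining $\mathcal I(\lambda)$ in two.

- If $|\omega|\le2^j$, then $|Z(s)|\le|s|+\frac27|s|^2\le\lambda/2$. This range contributes at most $\frac4\pi2^j\le2\nu J(\lambda)$.
- If $|\omega|\ge2^j$, then $|s+\omega_j|^2\ge\frac{33}{32}\omega_j^2$, so $\Theta(s)\ge c_j/33$. By (8.2), this range contributes at most $33\lambda/c_j\le132\,\nu J(\lambda)$.

Adding the two contributions proves iii). ∎

### 8.2. Proof of Theorem 4.2

The main observation is that a change of curvature can be treated as noise. A method with small variance therefore has a controlled bias even at complex curvatures.

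**Lemma 8.1.** *For every linear method, every $\lambda>0$ and every $z\in\mathbb C$,*
$$B_N(z)\le2B_N(\lambda)\exp\big(2|z/\lambda-1|^2V_N(\lambda)\big).$$

*Proof.* By definition,
$$P_n(z)=1-\sum_{k=1}^nh_{n,k}\big(\lambda P_{k-1}(z)+(z-\lambda)P_{k-1}(z)\big).$$
This is the recursion at curvature $\lambda$ with noise $\eta_k=(z-\lambda)P_{k-1}(z)$. By (4.1),
$$P_n(z)=P_n(\lambda)-(z-\lambda)\sum_{k=1}^nQ_{n,k}(\lambda)P_{k-1}(z).$$
The Cauchy–Schwarz inequality gives
$$B_n(z)\le\big(1+2|z/\lambda-1|^2T_n(\lambda)\big)B_{n-1}(z)+2P_n(\lambda)^2,$$
and the claim follows by induction. ∎

The function $\log B_N$ is subharmonic, as the logarithm of a sum of squared moduli of polynomials. It is smooth because $P_0=1$. Moreover $B_N(0)=N+1$, and Lemma 8.1 gives
$$
\log B_N(\lambda e^{i\vartheta})\le\log(2B_N(\lambda))+8V_N(\lambda)\sin^2(\vartheta/2). \tag{8.3}
$$

**Lemma 8.2.** *For each $\lambda\ge1$, there is a probability measure $\pi_\lambda$ on $[1,\lambda]$ such that, for every linear method and every $N$,*
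$$V_N(\lambda)\ge\frac{\sqrt\lambda}8\,\log\frac{N+1}{2\int B_N\,d\pi_\lambda}.$$

*Proof.* Let $\varpi$ be the harmonic measure at $0$ of the slit disc $\{|z|<\lambda\}\setminus[1,\lambda]$. Let $\pi_\lambda$ be its image under $z\mapsto|z|$. The function $h(z)=\operatorname{Re}\sqrt{1-z}$ is nonnegative, harmonic in the slit disc and continuous on its closure. Thus $\int h\,d\varpi=h(0)=1$. For $z=\lambda e^{i\vartheta}$,
$$h(z)^2=\frac{|1-z|+1-\operatorname{Re}z}2\ge\frac{|z|-\operatorname{Re}z}2=\lambda\sin^2(\vartheta/2).$$
By (8.3), the inequality
$$\log B_N(z)\le\log(2B_N(|z|))+8V_N(\lambda)h(z)/\sqrt\lambda$$
holds on the circle. It holds trivially on the slit. Integrating it against $\varpi$, and using subharmonicity and Jensen's inequality, we get
$$\log(N+1)\le\log\Big(2\int B_N\,d\pi_\lambda\Big)+\frac{8V_N(\lambda)}{\sqrt\lambda}.\qquad∎$$

**End of the proof of Theorem 4.2.** Lemma 8.2 gives the pointwise bound. In particular $V_N>0$ on $[1,\chi]$.

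Fix $0<\delta<\ell_N$ and a smooth nondecreasing convex function $\varphi$ with $(x-\delta)_+\le\varphi(x)\le x_+$. Set
$$u=\varphi\Big(\log\frac{B_N}{2\max_{[1,\chi]}B_N}\Big).$$
This function is smooth, nonnegative and subharmonic. It vanishes near $[1,\chi]$, and $u(0)\ge\ell_N-\delta$.

Use the coordinates $z=e^{t+i\vartheta}$, with $0\le t\le\log\chi$. Write $V=V_N(e^t)$ and $\rho(t)=(\int_0^{2\pi}u^2d\vartheta)^{1/2}$. Since $u^2$ is subharmonic, $\rho'\ge0$ and $\rho(0)\ge\sqrt{2\pi}(\ell_N-\delta)$. Differentiate $\rho^2$ twice, use $u_{tt}\ge-u_{\vartheta\vartheta}$, and note that $\rho'^2\le\int u_t^2\,d\vartheta$. This gives Carleman's inequality
$$\rho\rho''\ge\int_0^{2\pi}u_\vartheta^2\,d\vartheta. \tag{8.4}$$

For fixed $t$, write $u=f(\vartheta)\sin(\vartheta/2)$ and $\bar f=\max f$. Then $\rho\le\sqrt\pi\,\bar f$, and $f\le8V\sin(\vartheta/2)$ by (8.3). Integration by parts gives
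$$\int_0^{2\pi}u_\vartheta^2\,d\vartheta-\frac{\rho^2}4=\int_0^{2\pi}f'^2\sin^2(\vartheta/2)\,d\vartheta. \tag{8.5}$$
Let $E=\{f\ge\bar f/2\}$. Since $f$ vanishes at both endpoints, $\int_E|f'|\ge\bar f$. On $E$ we have $\sin(\vartheta/2)\ge\bar f/(16V)$, so $\int_E\sin^{-2}(\vartheta/2)\,d\vartheta\le64V/\bar f$. By the Cauchy–Schwarz inequality, (8.5) is at least $\bar f^3/(64V)$. With (8.4) and $c_0=1/(64\pi^{3/2})$, we obtain
$$\rho''\ge\big(\tfrac14+q\big)\rho,\qquad q:=\frac{c_0\rho}V\le\frac1{8\pi}.$$

Let $y$ solve $y''=(\frac14+q)y$ with $y(0)=\rho(0)$ and $y'(0)=0$. Comparison gives $0<y\le\rho$. The Riccati equation for $y'/y$ gives $0\le y'\le y$. Therefore $p=y'+y/2$ satisfies
$$p'=\frac p2+qy\ge\frac p2+\frac{4c_0}9\,\frac{p^2}V,\qquad\text{that is,}\qquad\Big(\frac{e^{t/2}}p\Big)'\le-\frac{4c_0}9\,\frac{e^{t/2}}V.$$
Integrating in $t$ yields
$$\int_1^\chi\frac{d\lambda}{\sqrt\lambda\,V_N(\lambda)}\le\frac9{2c_0\rho(0)}\le\frac{288\pi}{\sqrt2\,(\ell_N-\delta)}\le\frac{640}{\ell_N-\delta}.$$
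It remains to let $\delta\to0$.

Under the last hypotheses of the theorem, $\ell_N\sim\log N$ and $\limsup V_N/\log N\le J$. The pointwise bound gives $1/J(1)\le8$, and Fatou's lemma bounds the integral in $\mathcal N(J)$ by $640$. ∎

### 8.3. Proof of Theorem 4.3

**Lower bound in i).** By Carathéodory's theorem, some finitely supported probability measure $\sum_i\pi_i\delta_{\lambda_i}$ on $[1,\chi]$ has the same moments as $\pi_\chi$ up to order $2N$. We include $\lambda_0=\chi$ among its nodes, possibly with weight zero.

Let $H$ have eigenvalue $\lambda_i$ with multiplicity $d_i$, and put $d=\sum_id_i$. Choose a unit vector $e_i$ in each eigenspace, and set
$$x^*=\sum_i\sqrt{2\pi_i/\lambda_i}\;e_i,\qquad\Sigma=\frac2dH.$$
This problem belongs to $\mathcal Q$, and so do its rotations. We run the given algorithm on $F(O^Tx)$ with noise $O\eta_n$, where $O$ is an independent Haar distributed orthogonal matrix. It suffices to bound the expected cumulative loss of this random problem. After conditioning on the seed, we may assume that the algorithm is deterministic.

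*Reduction to a linear span.* Put $y_n=O^Tx_n$ and $\tilde g_n=O^Tg_n=H(y_{n-1}-x^*)+\eta_n$. Given the whole sequence $(\eta_k)$, the run alternately reveals $O\tilde g_n$ and $O^Tx_n$. Each argument is a function of what was revealed before. By invariance of the Haar measure, $O$ stays uniformly distributed among the orthogonal matrices compatible with the revealed values.

Let $E_n=\operatorname{span}(\tilde g_1,y_1,\dots,y_{n-1},\tilde g_n)$, and take $d>2N$. Just before $y_n$ is revealed, its projection on $E_n$ is determined. Its projection on $E_n^\perp$ has a determined norm and a uniformly distributed direction. We may generate this direction by projecting on $E_n^\perp$ a standard Gaussian vector $u_n$, where the $u_n$ are iid and independent of $(\eta_k)$. This does not change the law of the run. By induction,
$$y_n=-\sum_{k\le n}h_{n,k}\tilde g_k+\sum_{k\le n}h'_{n,k}u_k$$
for some random real coefficients.

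For each outcome, the array $(h_{n,k})$ defines a linear method. With its polynomials $P_n,Q_{n,k}$, and some further polynomials $Q'_{n,k}$,
$$y_n-x^*=-P_n(H)x^*-\sum_{k\le n}Q_{n,k}(H)\eta_k+\sum_{k\le n}Q'_{n,k}(H)u_k. \tag{8.6}$$

*A bound valid for all coefficients.* In eigenspace $i$, consider the following $2N+1$ vectors: $e_i$, the projections of $\eta_1,\dots,\eta_N$ divided by $\sqrt{2\lambda_id_i/d}$, and the projections of $u_1,\dots,u_N$ divided by $\sqrt{d_i}$. Their Gram matrix tends to the identity in probability as $d_i\to\infty$.

Fix $\delta\in(0,1)$. Choose the $d_i$ so that $d_0/d\ge1-\delta$ and, with probability at least $1-\delta$, all these Gram matrices are $\succeq(1-\delta)\mathrm{Id}$. On this event, whatever the coefficients, (8.6) gives
$$\sum_{n=0}^NF(y_n)\ge(1-\delta)^2\big(\bar B+V_N(\chi)\big),\qquad \bar B=\sum_i\pi_iB_N(\lambda_i)=\int B_N\,d\pi_\chi.$$
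Put $c=\sqrt\chi/8$. Lemma 8.2 and minimization over $\bar B>0$ give
$$\bar B+V_N(\chi)\ge\bar B+c\log\frac{N+1}{2\bar B}\ge c\log\frac{e(N+1)}{2c}.$$
For $N\ge\sqrt\chi$, the right-hand side is at least $c\log(1+N/\sqrt\chi)$. Taking expectations and letting $\delta\to0$ proves the lower bound.

**Proof of ii) and of the upper bound in i).** Recursion (4.2) splits along an eigenbasis of $H$. Consider one mode, with curvature $\lambda\in[1,\chi]$ and noise variance $\sigma^2$, and translate its minimizer to the origin.

Put $z_n=x_n-(1-w)m_n$, $\theta_n=(x_n,z_n)^T$ and $\tau=1+w\lambda$. Then
$$
\theta_n=(\mathrm{Id}+\gamma_nA)\theta_{n-1}-\gamma_n\eta_n\binom w1,\qquad A=\begin{pmatrix}-\tau&1\\-\lambda&0\end{pmatrix}.
$$
Consider the quadratic form $\Phi(\theta)=\det(A\theta,\theta)=\lambda x^2-\tau xz+z^2$. Since $\tau\le\frac32\sqrt\lambda$, it is positive definite and $\Phi\ge\frac7{16}\lambda x^2$. Since $\mathrm{Id}+\gamma A$ commutes with $A$,
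$$\Phi((\mathrm{Id}+\gamma A)\theta)=(1-\gamma\tau+\gamma^2\lambda)\,\Phi(\theta).$$
We also have $\Phi(w,1)=1-w$ and $\Phi(\theta_0)=(1-w)\lambda x_0^2$.

Write $t_n=1/\gamma_n=n+2/w$. As $\gamma_n\le w/2$,
$$\mathbb E\Phi(\theta_n)\le\Big(1-\frac{1+w\lambda/2}{t_n}\Big)\mathbb E\Phi(\theta_{n-1})+\frac{\sigma^2}{t_n^2},$$
and the factor in parentheses is nonnegative. Let $K=\frac2w(\lambda x_0^2+\sigma^2/\lambda)$. Since $w\lambda K/2\ge\sigma^2$, induction gives $\mathbb E\Phi(\theta_n)\le K/t_n$. Therefore
$$\frac\lambda2\,\mathbb Ex_n^2\le\frac{64}7\,\frac{\sqrt\chi}{n+4\sqrt\chi}\Big(\frac\lambda2x_0^2+\frac{\sigma^2}{2\lambda}\Big).$$
Summing over the modes proves ii). Summing over $n$ bounds the regret by $1+20\sqrt\chi\log(1+N/(4\sqrt\chi))$, which implies the upper bound in i).

**Proof of iii).** Let $\mathfrak r$ be the regret of SGD with stepsizes $\gamma_n$. Consider the one-dimensional problem of curvature $\lambda$ with $F(0)=1$ and $\Sigma=2\lambda$. The numbers $E_n=\mathbb EF(x_n)$ satisfy $E_0=1$ and
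$$E_n=(1-\lambda\gamma_n)^2E_{n-1}+\lambda^2\gamma_n^2=k_n+(1+E_{n-1})(\lambda\gamma_n-k_n)^2,\qquad k_n=\frac{E_{n-1}}{1+E_{n-1}}.$$
Hence
$$\lambda|\gamma_n|\le k_n+\sqrt{E_n(1-k_n/E_n)}\le\frac32E_n+\frac12\log\frac{E_n}{k_n}\le\frac32E_n+\frac12E_{n-1}+\frac12\log\frac{E_n}{E_{n-1}}.$$
Summing this inequality at $\lambda=\chi$ gives $\chi\sum_{n\le N}|\gamma_n|\le2\mathfrak r$.

Now take $\lambda=1$. If $|\gamma_n|\ge\frac12$, then $E_n\ge\frac14$. Otherwise $E_n\ge e^{-4|\gamma_n|}E_{n-1}$. By induction, $E_n\ge\frac14e^{-y}$ for all $n\le N$, where $y=8\mathfrak r/\chi$. Thus $\mathfrak r\ge Ne^{-y}/4$, and
$$e^{2y}-1\ge2ye^y\ge4N/\chi.$$
This is the claimed bound. ∎
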